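\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\bar{\overline}
\def\epsilon{\varepsilon}

\begin{document}
\title{Global Existence and a Sharp Uniqueness Criterion for Scalar Linear Quadratic Mean Field Games with Quantile-Dependent Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the scalar linear quadratic Gaussian mean field game of Gao and Malham\'e, in which the tracking penalty is $q(1+e^{\mathcal Q})$ and $\mathcal Q$ is the $\alpha$-quantile of the population. Existence and uniqueness of its equilibrium were known on short horizons. An equilibrium is shown here to exist on every horizon, and a necessary and sufficient condition is obtained for it to be unique for all cost scales $q$, horizons and initial variances. In terms of the drift coefficient $a$ and the initial mean $\mu_0$, the condition is that $\alpha\ge 1/2$, or $a\le0$ and $\mu_0\le\mu_c$, or $a>0$ and $\mu_0\le 0$. The constant $\mu_c\in(2,3+\ln2)$ is defined by an explicit integral and does not depend on any model parameter. When the condition fails, there are at least three equilibria for a suitable cost scale and horizon and an open interval of initial variances.
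\end{abstract}

\section{Introduction}

Mean Field Game (MFG) theory \cite{HMC,LL} replaces a stochastic game among many agents by a control problem for one agent together with a consistency condition on the population. In most linear quadratic models the agents see the population only through its mean. Quantile couplings \cite{Tembine,TMC,TFB} let them react to its spread as well. Gao and Malham\'e \cite{GM} proposed a model of this kind in which a quantile sets the weight of the tracking cost. They reduced the equilibrium problem to a Riccati equation coupled with a variance equation. Under smallness conditions on the horizon they proved existence, and uniqueness within a ball of Riccati gains \cite[Propositions 5.1 and 5.3]{GM}.

In this work we remove the smallness condition from the existence result and determine exactly when it can be removed from the uniqueness result. Fix the dynamics, the control weight, the quantile level $\alpha$ and the initial mean $\mu_0$, and let $a$ be the drift coefficient. Theorem \ref{thm:main} states that the equilibrium is unique for all cost scales, horizons and initial variances if and only if
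\[
\alpha\ge\tfrac12,\qquad\text{or}\qquad a\le0\ \text{ and }\ \mu_0\le\mu_c,\qquad\text{or}\qquad a>0\ \text{ and }\ \mu_0\le0,
\]
where $\mu_c$ is an absolute constant. The main step is a comparison result: neither noise nor a stable drift can produce multiple equilibria below the threshold of the model with no noise and no drift.

The closest general uniqueness results for long horizons rest on displacement monotonicity, used by Ahuja \cite{Ahuja} and developed by M\'esz\'aros and Mou \cite{MM}. The theorems of \cite{MM} assume Lipschitz dependence on the measure, which a quantile does not have, but the underlying argument adapts to our setting (Proposition \ref{prop:mono}). For lower quantiles it gives uniqueness on all horizons as long as the mean stays below $2$. It does not reach the true threshold $\mu_c>2$. Multiple equilibria are known in other MFG models, see for instance \cite{BF,HZ,RG}. Counting them by shooting backward from the terminal time was done for two-state games in \cite{HL,BZ}, and a mechanical equation for the standard deviation of a Gaussian population appears in \cite{USG}. We also use two classical tools, time maps \cite{SW} and comparison for Riccati equations \cite{Reid}. The new ingredient is the family of supersolutions constructed in Lemmas \ref{lem:lambda} and \ref{lem:comparison}.

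Section \ref{sec:problem} recalls the model, and Section \ref{sec:sol} turns the equilibrium conditions into a shooting problem. Section \ref{sec:special} studies the case without drift and noise and defines $\mu_c$. The main theorem is proved in Section \ref{sec:main}. Examples are given in Section \ref{sec:examples} and remaining questions in Section \ref{sec:conclusion}. Three auxiliary lemmas are proved in the Appendix.

\section{Problem Statement}\label{sec:problem}

For $\alpha\in(0,1)$, let $\mathcal Q_X(\alpha):=\inf\{x:\mathbb P(X\le x)\ge\alpha\}$ be the $\alpha$-quantile of a random variable $X$. We write $z:=\Phi^{-1}_\alpha$ for the $\alpha$-quantile of the standard normal law, so that $z<0$ exactly when $\alpha<1/2$.

We consider the infinite population problem of \cite{GM}. A representative agent has the scalar dynamics
\begin{equation}\label{eq:dyn}
dx(t)=(ax(t)+bu(t))\,dt+\sigma\,dw(t),\qquad t\in[0,T],
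\end{equation}
where $a\in\mathbb R$, $b\neq0$, $\sigma\ge0$ and $w$ is a standard Brownian motion. The initial state is independent of $w$ and Gaussian, with mean $\mu_0$ and variance $V_0\ge0$. Given continuous functions $\bar x$ and $q^\alpha\ge0$ and a weight $r>0$, the agent minimizes
\begin{equation}\label{eq:cost}
J(u)=\mathbb E\int_0^T\Big(q^\alpha_t\,(x(t)-\bar x(t))^2+r\,u(t)^2\Big)dt
\end{equation}
over square integrable adapted controls. The pair $(\bar x,q^\alpha)$ is an \emph{equilibrium} if the optimal state satisfies
\begin{equation}\label{eq:consistency}
\bar x(t)=\mathbb E\,x(t),\qquad q_t^\alpha=q\big(1+e^{\mathcal Q_{x(t)}(\alpha)}\big),\qquad t\in[0,T],
\end{equation}
where $q\ge0$ is the cost scale. Throughout, $a^+:=\max\{a,0\}$ and
\[
\beta:=\frac{b^2}{r},\qquad \mu_T:=e^{aT}\mu_0,\qquad \mu^*:=\max\{\mu_0,\mu_T\},\qquad \bar V:=(V_0+\sigma^2T)e^{2a^+T}.
\]

\section{Mean Field Game Solution}\label{sec:sol}

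We first recall the reduction in \cite[Section 3]{GM}. The unique optimal control for \eqref{eq:dyn} and \eqref{eq:cost} is $u=-\frac br(\Pi x+s)$, where
\[
-\dot\Pi=2a\Pi-\beta\Pi^2+q^\alpha,\qquad -\dot s=(a-\beta\Pi)s-q^\alpha\bar x,\qquad \Pi_T=s_T=0 .
\]
At an equilibrium, the function $p:=\Pi\bar x+s$ satisfies $\dot{\bar x}=a\bar x-\beta p$, and hence $\dot p=-ap$ with $p_T=0$. Thus $p=0$ and $\bar x(t)=e^{at}\mu_0$. Conversely, for this $\bar x$ one has $s=-\Pi\bar x$, and the optimal state has mean $\bar x$. The optimal state is Gaussian, so its quantile is $\bar x+z\sqrt V$, where $V$ is its variance. This proves the following.

\begin{lemma}[MFG Solutions, {\cite[Lemma 3.2]{GM}}]\label{lem:mfg}
Equilibria are in one-to-one correspondence with the $C^1$ solutions $(\Pi,V)$ on $[0,T]$ of
\begin{equation}\label{eq:sys}
\begin{aligned}
-\dot\Pi_t&=2a\Pi_t-\beta\Pi_t^2+q\big(1+e^{\bar x(t)+z\sqrt{V(t)}}\big),&\Pi_T&=0,\\
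\dot V(t)&=2(a-\beta\Pi_t)V(t)+\sigma^2,&V(0)&=V_0,
\end{aligned}
\end{equation}
where $\bar x(t)=e^{at}\mu_0$. The equilibrium control is $u(t)=-\frac br\Pi_t(x(t)-\bar x(t))$.
\end{lemma}

Read as a linear equation with coefficient $2a-\beta\Pi_t$, the first equation shows that every solution has $\Pi\ge0$. The second then gives $0\le V\le\bar V$, and $V>0$ on $(0,T]$ unless $V_0=\sigma=0$.

For the rest of this section let $\alpha<1/2$ and $q>0$. We reverse and rescale time by setting
\[
\omega:=\sqrt{\beta q},\quad \tau:=\omega(T-t),\quad L:=\omega T,\quad A:=-\frac a\omega,\quad c:=\frac{z^2\sigma^2}{2\omega},\quad y:=|z|\sqrt V,\quad \gamma:=\frac{\beta\Pi-a}{\omega}.
\]
The mean becomes $m(\tau)=\mu_Te^{A\tau}\le\mu^*$. A prime always denotes $d/d\tau$. As long as $V>0$, the equations \eqref{eq:sys} read
\begin{equation}\label{eq:back}
y'=\gamma y-\frac cy,\qquad \gamma'=A^2+Q-\gamma^2,\qquad y(0)=\xi,\quad\gamma(0)=A,
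\end{equation}
where $Q:=1+e^{m-y}$ and $\xi=|z|\sqrt{V(T)}>0$ is unknown. Differentiating once more gives
\begin{equation}\label{eq:second}
y''=(A^2+Q)\,y-\frac{c^2}{y^3}.
\end{equation}
The second equation in \eqref{eq:back} implies $A\le\gamma\le\Gamma:=(A^2+1+e^{\mu^*})^{1/2}$. Since $(y^2)'=2\gamma y^2-2c$, a solution of \eqref{eq:back} extends to $[0,L]$ unless $y$ tends to $0$. Define
\[
S(\xi):=y(L)\ \text{ if the solution extends to $[0,L]$ with $y>0$},\qquad S(\xi):=0\ \text{ otherwise}.
\]
For $V_0>0$, the solutions of \eqref{eq:sys} correspond bijectively to the roots of $S(\xi)=|z|\sqrt{V_0}$.

To study the dependence on $\xi$, put $\kappa:=c/y^2$, $B:=ye^{m-y}$, $k:=\partial_\xi\ln y$ and $g:=\partial_\xi\gamma$. Then
\[
k'=g+2\kappa k,\qquad g'=-2\gamma g-Bk,\qquad k(0)=1/\xi,\quad g(0)=0 .
\]
Up to the first zero of $k$, the ratio $\rho:=-g/k$ satisfies
\begin{equation}\label{eq:rho}
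\rho'=\rho^2-2(\gamma+\kappa)\rho+B,\qquad\rho(0)=0,
\end{equation}
so $\rho\ge0$. On the same interval,
\begin{equation}\label{eq:sens}
k'=(2\kappa-\rho)k,\qquad (\partial_\xi y^2)'=(2\gamma-\rho)\,\partial_\xi y^2 .
\end{equation}
In particular, $k$ reaches zero if and only if $\rho$ escapes to $+\infty$.

\section{Special Case without Drift and Noise}\label{sec:special}

In this section $A=c=0$, the mean is a constant $\mu$, and the initial value in \eqref{eq:back} is denoted by $\eta>0$. We use the functions
\[
\bar Q(y):=1+e^{\mu-y},\qquad \bar B(y):=ye^{\mu-y},\qquad \theta:=\bar B/\bar Q,\qquad f(y):=y\bar Q(y),
\]
\[
P_\eta(y):=2\int_\eta^yf(v)\,dv=y^2-\eta^2+2(1+\eta)e^{\mu-\eta}-2(1+y)e^{\mu-y},\qquad \zeta_\eta(y):=\frac{P_\eta(y)}{y^2}.
\]
Note that
\begin{equation}\label{eq:theta}
0<\theta<y,\qquad y\,\partial_y\theta=\theta(1+\theta-y),\qquad \partial_yf=1-(y-1)e^{\mu-y}.
\end{equation}
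By \eqref{eq:second}, $y''=f(y)$ with $y(0)=\eta$ and $y'(0)=0$. Hence $y$ is defined for all $\tau\ge0$ and increases to infinity, with $y'^2=P_\eta(y)$ and $\gamma^2=\zeta_\eta(y)$. We call this solution the \emph{reference trajectory} from $\eta$. Its sensitivity to $\eta$ is governed by the integral
\begin{equation}\label{eq:I}
I(\eta,\mu):=\int_\eta^\infty\frac{1-(y-1)e^{\mu-y}}{y^2(1+e^{\mu-y})^2\sqrt{P_\eta(y)}}\,dy .
\end{equation}

\begin{lemma}[Escape Criterion]\label{lem:I}
Let $h:=\partial_\eta y=yk$ along the reference trajectory. If $I(\eta,\mu)\ge0$, then $h>0$ and $\rho$ is finite for all $\tau\ge0$. If $I(\eta,\mu)<0$, then $h<0$ and $h'<0$ for all large $\tau$.
\end{lemma}

\begin{proof}
Both $h$ and $y'$ solve the linear equation $\phi''=\partial_yf(y)\phi$, and $h(0)=1$, $h'(0)=0$. Their Wronskian is constant:
\begin{equation}\label{eq:wronskian}
f(y)h-y'h'=f(\eta).
\end{equation}
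Thus $h/(f(\eta)y')$ has derivative $-1/y'^2$ for $\tau>0$. The function $1/(y'f(y))$ has derivative $-1/y'^2-\partial_yf/f^2$. The difference of the two functions is $O(\tau)$ as $\tau\downarrow0$, so
\[
\frac{h}{f(\eta)y'}=\frac1{y'f(y)}+\int_0^\tau\frac{\partial_yf}{f^2}(y(s))\,ds .
\]
The left side is strictly decreasing, and the right side tends to $I(\eta,\mu)$ as $\tau\to\infty$. This gives both statements about $h$. By \eqref{eq:wronskian}, $h'<0$ whenever $h<0$.
\end{proof}

We define the critical mean by
\begin{equation}\label{eq:muc}
\mu_c:=\sup\{\mu\in\mathbb R:\ I(\eta,\mu)\ge0\ \text{ for all }\eta>0\}.
\end{equation}
By Lemma \ref{lem:muc}, the supremum is attained and $2<\mu_c<3+\ln2$.

Along a reference trajectory, the three quantities
\[
E:=\rho-\theta\gamma,\qquad H:=\rho-2\gamma,\qquad W:=\gamma\bar B-\rho\gamma'
\]
vanish at $\tau=0$. While $\rho$ is finite they satisfy (see Lemma \ref{lem:identities})
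\begin{align}
E'&=(\rho+\theta\gamma-2\gamma)E+(y-2)\,\theta\gamma^2,\label{eq:E}\\
H'&=\rho H+\psi(y)/y^2,\label{eq:H}\\
W'&=(\rho-4\gamma)W+(5-y)\,\gamma^2\bar B.\label{eq:W}
\end{align}
Here $\psi(y):=y^2(\bar B-2\bar Q)+2P_\eta$, which equals $y^2(\bar B-2\gamma')$ along the trajectory, and
\begin{equation}\label{eq:psi}
\partial_y\psi=(5-y)y\bar B,\qquad \psi(\eta)=\eta^2\bar Q(\eta)(\theta(\eta)-2),\qquad \psi(\infty)=4(1+\eta)e^{\mu-\eta}-2\eta^2 .
\end{equation}

Now take $\mu=\mu_c$ and $\eta\in(0,2]$. By Lemma \ref{lem:I}, $\rho$ is finite for all $\tau$. We may therefore regard $\rho/\gamma$ as a function of $y\in(\eta,\infty)$ and define
\[
\lambda_\eta(y):=\begin{cases}\theta(y),&0<y\le\eta,\\ \rho/\gamma,&y>\eta,\end{cases}
\qquad\qquad \epsilon_\eta(y):=(\lambda_\eta(y)-\theta(y))\,\bar Q(y).
\]
Since $y'>0$ for $\tau>0$, the value $\epsilon_\eta(y)$ is jointly continuous in $(\eta,y)$ on $\{y>\eta\}$.

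\begin{lemma}[Reference Profiles]\label{lem:lambda}
Let $\mu=\mu_c$ and $0<\eta\le2$.
\begin{enumerate}
\item[(a)] $\lambda_\eta$ is locally Lipschitz on $(0,\infty)$, and $y\,\partial_y\lambda_\eta=\lambda_\eta^2-\lambda_\eta-\epsilon_\eta/\zeta_\eta$ for $y>\eta$.
\item[(b)] $\epsilon_2>0$ on $(2,\infty)$. If $\eta<2$, there is $y_\eta\in(2,\infty]$ such that $\epsilon_\eta<0$ on $(\eta,y_\eta)$ and $\epsilon_\eta>0$ on $(y_\eta,\infty)$.
\item[(c)] $0\le\lambda_\eta(y)\le\min\{2,y\}$ for all $y>0$.
\item[(d)] $\epsilon_\eta\le\lambda_\eta\zeta_\eta$ for $y>\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The differential equation follows from \eqref{eq:back}, \eqref{eq:rho} and $\gamma^2=\zeta_\eta$. As $\tau\downarrow0$ we have $\gamma\sim\bar Q(\eta)\tau$, and $E=O(\tau^3)$ by \eqref{eq:E}. Hence $\epsilon_\eta=\bar QE/\gamma=O(\tau^2)$ and $\epsilon_\eta/\zeta_\eta$ is bounded. So $\lambda_\eta$ is continuous at $\eta$, with a bounded derivative nearby.

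(b) The functions $\epsilon_\eta$ and $E$ have the same sign. By \eqref{eq:E}, the product of $E$ with a positive integrating factor starts at $0$, strictly decreases while $y<2$, and strictly increases once $y>2$.

(c) Since $\eta\le2\le\mu$, we have $\psi(\eta)<0$ and $\psi(\infty)\ge12-8>0$. By \eqref{eq:psi}, $\psi$ is strictly increasing on $[\eta,5]$ and positive on $[5,\infty)$. It therefore has exactly one zero in $(\eta,\infty)$, where it passes from negative to positive values.

Suppose that $H(\tau_1)\ge0$ for some $\tau_1>0$. Then $\psi(y(\tau_1))>0$, since otherwise $\psi<0$ at all earlier times and \eqref{eq:H} gives $H(\tau_1)<0$. After $\tau_1$ we thus have $H>0$ and $H'\ge\rho H\ge H^2$, which contradicts the finiteness of $\rho$. Hence $\lambda_\eta<2$ for $y>\eta$. For $y\le2$, part (b) gives $\lambda_\eta\le\theta<y$. Nonnegativity follows from $\rho\ge0$.

(d) We have $\lambda_\eta\zeta_\eta-\epsilon_\eta=\bar B-\lambda_\eta\gamma'=W/\gamma$. For $y\le5$ this is nonnegative by \eqref{eq:W}. For $y\ge5$ it is, by (c), a convex combination of $\bar B>0$ and $\bar B-2\gamma'=\psi/y^2>0$.
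\end{proof}

\section{Existence and Uniqueness of Solutions}\label{sec:main}

\begin{theorem}[Existence and Sharp Uniqueness]\label{thm:main}
Fix $a,\mu_0\in\mathbb R$, $b\ne0$, $r>0$, $\sigma\ge0$ and $\alpha\in(0,1)$, and let $\mu_c$ be given by \eqref{eq:muc}. The game \eqref{eq:dyn}--\eqref{eq:consistency} has an equilibrium for every $q\ge0$, $T>0$ and $V_0\ge0$. The equilibrium is unique for every such $(q,T,V_0)$ if and only if one of the following holds:
\begin{enumerate}
\item[(U1)] $\alpha\ge1/2$;
\item[(U2)] $a\le0$ and $\mu_0\le\mu_c$;
\item[(U3)] $a>0$ and $\mu_0\le0$.
\end{enumerate}
If none of them holds, then for some $q,T>0$ there are at least three equilibria for every $V_0$ in a nonempty open interval.
\end{theorem}

The theorem will follow from four propositions.

\begin{proposition}[Existence]\label{prop:exist}
The system \eqref{eq:sys} has a solution for all values of the parameters allowed in Section \ref{sec:problem}.
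\end{proposition}

\begin{proof}
Let $K:=\{v\in C([0,T],\mathbb R):0\le v\le\bar V\}$, a closed convex set. For $v\in K$, the coefficient $q(1+e^{\bar x+z\sqrt v})$ lies between $0$ and $C:=q(1+e^{\mu^*+|z|\sqrt{\bar V}})$. The Riccati equation with this coefficient has a unique solution on $[0,T]$, and $0\le\Pi\le CTe^{2a^+T}$. Let $\mathcal Tv$ solve the variance equation with this $\Pi$. Since $\Pi\ge0$, we have $\mathcal Tv\in K$, and the derivative of $\mathcal Tv$ is bounded uniformly in $v$. The map $\mathcal T$ is continuous by Gronwall's inequality and has relatively compact range by the Arzel\`a--Ascoli theorem. Schauder's theorem provides a fixed point.
\end{proof}

The next result adapts the monotonicity argument of \cite{Ahuja,MM}. Set
\[
\nu:=\max_{0\le v\le\sqrt{\bar V}}\big(-1-(1+zv)e^{\mu^*+zv}\big)^+ .
\]
Then $\nu=0$ if $\alpha\ge1/2$. In all cases $\nu\le(e^{\mu^*-2}-1)^+$ and $\nu\le|z|\sqrt{\bar V}e^{\mu^*}$.

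\begin{proposition}[Uniqueness by Monotonicity]\label{prop:mono}
The solution of \eqref{eq:sys} is unique if
\begin{equation}\label{eq:short}
\beta q\,\nu\,T^2e^{2a^+T}<\pi^2/4 .
\end{equation}
In particular, it is unique whenever $\alpha\ge1/2$ or $\mu^*\le2$.
\end{proposition}

\begin{proof}
Let $(\Pi_j,V_j)$, $j=1,2$, be solutions with cost coefficients $q_j(t)$, and put $v_j:=\sqrt{V_j}$. Using the same initial state and the same noise, define
\[
dX_j=(a-\beta\Pi_j)X_j\,dt+\sigma\,dw,\qquad X_j(0)=x(0)-\mu_0,\qquad Y_j:=\Pi_jX_j .
\]
Then $\mathbb EX_j^2=v_j^2$ and $dY_j=-(aY_j+q_jX_j)\,dt+\sigma\Pi_j\,dw$. The differences $X:=X_1-X_2$ and $Y:=Y_1-Y_2$ satisfy $\dot X=aX-\beta Y$ and $X(0)=Y(T)=0$. It\^o's formula for $XY$ gives
\begin{equation}\label{eq:energy}
\beta\,\mathbb E\int_0^TY^2dt=-\int_0^T\mathbb E\big[X(q_1X_1-q_2X_2)\big]dt .
\end{equation}
We have $\mathbb E[X_1X_2]\le v_1v_2$, and the derivative of $v\mapsto v(1+e^{\bar x(t)+zv})$ is at least $-\nu$ on $[0,\sqrt{\bar V}]$. Therefore
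\[
\mathbb E\big[X(q_1X_1-q_2X_2)\big]\ge(v_1-v_2)(q_1v_1-q_2v_2)\ge-q\nu(v_1-v_2)^2\ge-q\nu\,\mathbb EX^2 .
\]
Moreover $|X(t)|\le\beta e^{a^+T}\int_0^t|Y|$, and the integration operator has norm $2T/\pi$ on $L^2(0,T)$. So \eqref{eq:energy} yields
\[
\mathbb E\int_0^TY^2dt\le\frac{4}{\pi^2}\,\beta q\nu T^2e^{2a^+T}\;\mathbb E\int_0^TY^2dt .
\]
Under \eqref{eq:short} this forces $Y=0$ and $X=0$. Hence $V_1=V_2$, and then $\Pi_1=\Pi_2$.
\end{proof}

\begin{remark}
Each of the two smallness conditions in \cite{GM} implies \eqref{eq:short}. For a ball of radius $M>0$, the existence condition \cite[(33)]{GM} gives $2|a|T\le1$, $\beta MT\le1$ and $Tqe^{\mu^*}\le M$, so the left side of \eqref{eq:short} is at most $e^{-1}$. The contraction condition \cite[(37)]{GM} gives $\beta qT^2|z|(V_0+\sigma^2T)^{1/2}e^{\mu^*+3|a|T}<1$, so the left side of \eqref{eq:short} is less than $1$.
\end{remark}

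\begin{remark}
If $\alpha<1/2$, $q>0$ and $\mu_0>2$, then $v\mapsto v(1+e^{\mu_0+zv})$ decreases near $v=2/|z|$. The cost then fails to be displacement monotone, even among Gaussian laws with mean $\mu_0$. It also fails the Lasry--Lions condition, because its coefficient decreases with the variance. The range $2<\mu_0\le\mu_c$ therefore needs a different argument.
\end{remark}

\begin{lemma}[Comparison]\label{lem:comparison}
Let $A\ge0$, $c\ge0$ and $m\le\mu_c$. If a solution of \eqref{eq:back} has $y>0$ on $[0,\bar\tau]$, then $k>0$ and $0\le\rho\le2\gamma$ on $[0,\bar\tau]$.
\end{lemma}

\begin{proof}
All functions from Section \ref{sec:special} are taken at $\mu=\mu_c$, while $y,\gamma,\rho$ refer to the given solution. Recall that $\gamma\ge A\ge0$. Define
\[
Z:=y^2(\gamma^2-2\kappa\gamma-A^2)=y^2(\gamma^2-A^2)-2c\gamma .
\]
Since $yy'=\gamma y^2-c$, we obtain
\begin{equation}\label{eq:Z}
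Z'=2yy'(\gamma^2-A^2+\gamma')=2yQ\,y',\qquad Z(0)=-2cA\le0 .
\end{equation}

\emph{Step 1: supersolutions.} Fix $\eta\in(0,2]$ and abbreviate $\lambda=\lambda_\eta(y)$, $\epsilon=\epsilon_\eta(y)$ and $\zeta=\zeta_\eta(y)$. The function $R_\eta:=\lambda\gamma$ is Lipschitz in $\tau$. For almost every $\tau$, its defect in \eqref{eq:rho} is
\begin{align*}
D&:=R_\eta'-R_\eta^2+2(\gamma+\kappa)R_\eta-B\\
&\phantom{:}=\gamma^2(y\partial_y\lambda+\lambda-\lambda^2)+\kappa\gamma(2\lambda-y\partial_y\lambda)+\lambda A^2+(\lambda Q-B).
\end{align*}
At almost every time with $y=\eta$, both $y'$ and $\lambda'$ vanish, so we may use the left derivative of $\lambda_\eta$ there. Because $\lambda\le y$ and $m\le\mu_c$,
\[
\lambda Q-B=\lambda-(y-\lambda)e^{m-y}\ge\lambda-(y-\lambda)e^{\mu_c-y}=\epsilon .
\]
If $y\le\eta$, then $\lambda=\theta$ and $\epsilon=0$, and \eqref{eq:theta} gives
\[
D\ge\gamma^2\theta(2-y)+\kappa\gamma\theta(1+y-\theta)+\theta A^2\ge0 .
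\]
If $y>\eta$, we insert Lemma \ref{lem:lambda}(a) and then $\gamma^2=Z/y^2+2\kappa\gamma+A^2$, to get
\begin{align*}
D&\ge-\frac{\epsilon}{\zeta}\gamma^2+\kappa\gamma\Big(3\lambda-\lambda^2+\frac\epsilon\zeta\Big)+\lambda A^2+\epsilon\\
&=\epsilon\Big(1-\frac{Z}{P_\eta(y)}\Big)+(A^2+\kappa\gamma)\Big(\lambda-\frac\epsilon\zeta\Big)+\kappa\gamma\,\lambda(2-\lambda).
\end{align*}
The last two terms are nonnegative by Lemma \ref{lem:lambda}(c) and (d). Consequently $D\ge0$ almost everywhere on any time interval on which
\begin{equation}\label{eq:sign}
\epsilon_\eta(y)\,\big(P_\eta(y)-Z\big)\ge0\qquad\text{whenever }y>\eta .
\end{equation}
On such an interval, $(R_\eta-\rho)'\ge(R_\eta+\rho-2\gamma-2\kappa)(R_\eta-\rho)$. Thus, if $\rho\le R_\eta$ at its left endpoint, then $\rho$ does not escape and $\rho\le R_\eta\le2\gamma$ throughout. It remains to choose $\eta$ so that \eqref{eq:sign} holds.

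\emph{Step 2: the phase $Z\le0$.} If $Z>0$ at some time, then $\gamma y^2>2c$ at that time, so $y'>0$ and $Z'>0$. Hence the set $\{Z>0\}$ is either empty or an interval $(\tau_0,\bar\tau]$ with $Z(\tau_0)=0$. In the first case put $\tau_0:=\bar\tau$. On $[0,\tau_0]$, condition \eqref{eq:sign} holds with $\eta=2$ by Lemma \ref{lem:lambda}(b). Since $\rho(0)=0\le R_2(0)$, we get $\rho\le R_2$ on $[0,\tau_0]$. This finishes the proof if $\tau_0=\bar\tau$.

\emph{Step 3: the phase $Z>0$.} On $[\tau_0,\bar\tau]$ the function $y$ increases strictly, say from $y_0$ to $y_1$, and we regard $Z$ as a function of $y$. By \eqref{eq:Z},
\[
Z(y_0)=0,\qquad 0<\partial_yZ\le2f(y).
\]
If $y_0\ge2$, then $Z\le P_{y_0}\le P_2$, so \eqref{eq:sign} continues to hold with $\eta=2$.

Suppose that $y_0<2$. For $y\in(y_0,y_1]$, define $\chi(y)\in[y_0,y)$ by $P_{\chi(y)}(y)=Z(y)$, that is,
\[
2\int_{y_0}^{\chi(y)}f=2\int_{y_0}^{y}f-Z(y).
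\]
The function $\chi$ is continuous and nondecreasing, and $P_\eta(y)-Z(y)$ has the sign of $\chi(y)-\eta$. Consider the set
\[
G:=\{y\in(y_0,y_1]:\ \chi(y)<2\ \text{ and }\ \epsilon_{\chi(y)}(y)<0\}.
\]
It is relatively open in $(y_0,y_1]$, and it contains $(y_0,\min\{2,y_1\}]$ by Lemma \ref{lem:lambda}(b).

If $y_1\in G$, take $\eta:=\chi(y_1)$. On $(\eta,y_1]$ we have $\chi\le\eta$, and $\epsilon_\eta<0$ by Lemma \ref{lem:lambda}(b). So \eqref{eq:sign} holds.

If $y_1\notin G$, let $\hat y>2$ be the smallest point of $(y_0,y_1]\setminus G$ and take $\eta:=\chi(\hat y)$. By continuity, $\eta\le2$ and $\epsilon_\eta(\hat y)\le0$. Since $\epsilon_2(\hat y)>0$, we must have $\eta<2$, and then $\hat y\notin G$ forces $\epsilon_\eta(\hat y)=0$. By Lemma \ref{lem:lambda}(b), $\epsilon_\eta(y)$ has the sign of $y-\hat y$ for $y>\eta$. As $(\chi(y)-\eta)(y-\hat y)\ge0$, condition \eqref{eq:sign} holds again.

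In both cases $y_0\le\eta<2$, so $\lambda_\eta(y_0)=\theta(y_0)=\lambda_2(y_0)$. Step 2 then gives $\rho(\tau_0)\le R_\eta(\tau_0)$, and Step 1 applies on $[\tau_0,\bar\tau]$.
\end{proof}

\begin{proposition}[Uniqueness up to the Critical Mean]\label{prop:critical}
Let $\alpha<1/2$, $a\le0$ and $\mu_0\le\mu_c$. Any two solutions of \eqref{eq:sys} whose data differ at most in the initial variance satisfy
\begin{equation}\label{eq:contract}
|V_1(t)-V_2(t)|\le|V_1(0)-V_2(0)|,\qquad t\in[0,T].
\end{equation}
In particular, the solution is unique for all $q\ge0$, $T>0$, $\sigma\ge0$ and $V_0\ge0$.
\end{proposition}

\begin{proof}
If $q=0$, then $\Pi=0$ and the claim is clear. If $\sigma=0$ and one initial variance is zero, then that variance vanishes identically and the other is nonincreasing. We may therefore assume that $q>0$ and $V_1,V_2>0$ on $(0,T]$. The two solutions then solve \eqref{eq:back} on $[0,L)$, with initial values $\xi_1\le\xi_2$, say. Here $A\ge0$ and $m\le\max\{\mu_0,0\}\le\mu_c$.

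Fix $\bar\tau<L$. The set of $\xi$ for which \eqref{eq:back} has a solution with $y>0$ on $[0,\bar\tau]$ is open. Let $U$ be its component containing $\xi_1$. By Lemma \ref{lem:comparison}, $y(\tau;\xi)$ is increasing in $\xi\in U$, so $y(\tau;\xi)\ge\min_{[0,\bar\tau]}y(\cdot\,;\xi_1)>0$ for all $\xi\ge\xi_1$ in $U$. By continuous dependence, the same bound would hold for the solution started at a finite right endpoint of $U$, which would then belong to $U$. Hence $U\supset[\xi_1,\infty)$.

By \eqref{eq:sens} and Lemma \ref{lem:comparison}, $\partial_\xi y^2$ is positive and nondecreasing in $\tau$. Integrating over $[\xi_1,\xi_2]$ and letting $\bar\tau\uparrow L$ shows that $V_2-V_1$ is nonnegative and nonincreasing on $(0,T]$. Continuity at $t=0$ gives \eqref{eq:contract}. Finally, $V$ determines $\Pi$.
\end{proof}

\begin{proposition}[Multiple Solutions]\label{prop:multi}
Let $\alpha<1/2$. In each of the following cases, with the remaining parameters fixed, there is a nonempty open interval of initial variances for which \eqref{eq:sys} has at least three solutions:
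\begin{enumerate}
\item[(i)] $\mu_T>\mu_c$ and $q$ is sufficiently large;
\item[(ii)] $q>0$ and $\mu_0$ is sufficiently large;
\item[(iii)] $q>0$, $a>0$, $\mu_0>0$ and $T$ is sufficiently large.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:shoot}, it suffices to find $\xi_1<\xi_2$ with $S(\xi_1)>S(\xi_2)$.

(i) By \eqref{eq:muc} there is $\eta>0$ with $I(\eta,\mu_T)<0$. Choose $y^\dagger\ge1$ such that $(y-1)e^{\mu^*-y}\le1$ for $y\ge y^\dagger$. By Lemma \ref{lem:I}, the reference trajectory from $\eta$ with $\mu=\mu_T$ satisfies
\begin{equation}\label{eq:four}
y>y^\dagger,\qquad y'>0,\qquad h<0,\qquad h'<0
\end{equation}
at some time $\tau_1$. As $q\to\infty$ we have $A\to0$, $c\to0$ and $L\to\infty$, and $m\to\mu_T$ uniformly on $[0,\tau_1]$. So for large $q$ we have $c<1$ and $\tau_1<L$, and the solution of \eqref{eq:back} with $\xi=\eta$ also satisfies \eqref{eq:four} at $\tau_1$, with $h=\partial_\xi y$. While $y\ge y^\dagger$, equation \eqref{eq:second} gives $y''>0$ and
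\[
h''=\big(A^2+1-(y-1)e^{m-y}+3c^2y^{-4}\big)h,
\]
where the coefficient is nonnegative. Hence \eqref{eq:four} persists on $[\tau_1,L]$. Thus $S$ is positive near $\eta$ and $\partial_\xi S(\eta)=h(L)<0$.

(ii) and (iii). In both limits $A$ and $c$ are fixed, $L$ is bounded away from zero, $\mu_T\to\infty$ and $L=o(\mu_T)$. Also $\mu_T\le\mu^*\le\mu_Te^{|A|L}$.

Take $\xi_2:=e^{|A|L}((\mu^*)^2+2cL)^{1/2}$. From $(y^2)'\ge-2|A|y^2-2c$ we get $y\ge\mu^*$ on $[0,L]$. Then $Q\le2$ and $\gamma\le(A^2+2)^{1/2}$, so
\[
S(\xi_2)\le\xi_2\,e^{L\sqrt{A^2+2}}=e^{o(\mu_T)} .
\]

Next take $\xi_1:=1$ and put $N:=e^{\mu_T/3}$. Fix $\tau_*>0$, independent of the large parameter, with $\tau_*\le L/2$ and $e^{-|A|\tau_*}\ge1/2$. For large $\mu_T$, equation \eqref{eq:second} gives
\[
y''\ge\tfrac12e^{\mu_T/2-2}-8c^2\ge N\qquad\text{if }\tau\le\tau_*\text{ and }\tfrac12\le y\le2 .
\]
Since $y'(0)=A-c$ is fixed, $y$ leaves $[\frac12,2]$ through the point $2$ before time $\tau_*$, and it does so with speed at least $\sqrt N$. Afterwards $y''\ge-c^2$ as long as $y\ge2$, and $c^2L\le\sqrt N/2$ for large $\mu_T$. Hence $y'\ge\sqrt N/2$ up to time $L$. It follows that $S(1)\ge Le^{\mu_T/6}/4$, which eventually exceeds $S(\xi_2)$.
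\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:mfg} we may count solutions of \eqref{eq:sys}. Existence is Proposition \ref{prop:exist}. Proposition \ref{prop:mono} gives uniqueness under (U1), and also under (U3), where $\mu^*\le0$. Proposition \ref{prop:critical} gives it under (U2) when $\alpha<1/2$. If none of the three conditions holds, then $\alpha<1/2$ and $\mu_T>\mu_c$ for a suitable $T$: take $T$ small if $a\le0$ and large if $a>0$. Proposition \ref{prop:multi}(i) then applies.
\end{proof}

\section{Illustrations}\label{sec:examples}

Both numerical examples in \cite[Section 6]{GM} use upper quantiles, namely $\alpha=0.95$ and $\alpha=0.975$. The first lies outside the existence condition of that paper. By (U1), each has exactly one equilibrium on every horizon. The variance dependent coefficient $q(1+e^{z\sqrt{V}})$ of \cite[Section 4]{GM} leads to the system \eqref{eq:sys} with $\mu_0=0$. That model therefore has exactly one equilibrium for all parameters, including lower quantiles.

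For an explicit example of multiplicity, let $a=\sigma=0$, $b=r=q=T=1$, $z=-1$ and $\mu_0=6$. Then $L=1$ and $y''=y(1+e^{6-y})$ with $y'(0)=0$. Start from $\xi=1$. While $y\le2$ we have $y''\ge2e^4>109$, so $y$ reaches $2$ before $\tau=0.14$. Its speed there is $(3+4e^5-6e^4)^{1/2}>16.4$, and hence $S(1)>16$. Starting from $\xi=6$ we have $y''\le2y$, and hence $S(6)\le6\cosh\sqrt2<14$. By Lemma \ref{lem:shoot}, there are at least three equilibria for every $V_0\in[196,256]$.

The mechanism is one of self-fulfilling expectations. A population that expects to stay concentrated faces a high lower quantile, and thus a large penalty, which concentrates it. A population that expects to stay spread out faces a small penalty and stays spread out.

A trapezoidal quadrature of \eqref{eq:I} suggests that $\mu_c\approx2.7$, with the critical reference trajectory starting near $\eta=1.7$. These two values are not certified, and no proof uses them. The proved bounds are those of Lemma \ref{lem:muc}.

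\section{Conclusion}\label{sec:conclusion}

The scalar Gaussian model of \cite{GM} has an equilibrium on every horizon. Whether it is unique for all cost scales, horizons and initial variances depends only on whether $\alpha\ge1/2$, on the sign of the drift and on the initial mean. For lower quantiles and $a\le0$, the threshold is the constant $\mu_c$ at every noise level.

The questions left open include (a) the exact set of $(q,T,V_0)$ with several equilibria when (U1)--(U3) all fail, (b) whether there can be more than three equilibria, (c) which of them are limits of finite population Nash equilibria, and (d) the corresponding thresholds for vector states and non-Gaussian initial laws.

\section{Appendix}

\begin{lemma}[Reference Identities]\label{lem:identities}
The relations \eqref{eq:E}--\eqref{eq:psi} hold for every $\mu\in\mathbb R$ and $\eta>0$.
\end{lemma}

\begin{proof}
Along a reference trajectory, $y'=\gamma y$, $\gamma'=\bar Q-\gamma^2$ and $\rho'=\rho^2-2\gamma\rho+\bar B$. Therefore
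\[
\bar B'=(1-y)\gamma\bar B,\qquad\theta'=\gamma\theta(1+\theta-y),\qquad\gamma''=-\gamma\bar B-2\gamma\gamma' .
\]
Using $\theta\bar Q=\bar B$, we find
\begin{align*}
E'&=\rho^2-2\gamma\rho+\theta(y-\theta)\gamma^2,\\
H'&=\rho^2-2\gamma\rho+\bar B-2\gamma',\\
W'&=(1-y)\gamma^2\bar B+\rho\gamma\bar B-\rho^2\gamma'+4\gamma\rho\gamma' .
\end{align*}
These are the expanded forms of \eqref{eq:E}, \eqref{eq:H} and \eqref{eq:W}. Next,
\[
\partial_y(y^2\bar B)=(3-y)y\bar B,\qquad \partial_y(y^2\bar Q)=2y\bar Q-y\bar B,\qquad\partial_yP_\eta=2y\bar Q,
\]
which gives the formula for $\partial_y\psi$. The two values of $\psi$ follow from the explicit form of $P_\eta$.
\end{proof}

\begin{lemma}[Critical Mean]\label{lem:muc}
We have $2<\mu_c<3+\ln2$, and $I(\eta,\mu_c)\ge0$ for all $\eta>0$.
\end{lemma}

\begin{proof}
Let $2\le\mu\le2.1$. By \eqref{eq:theta}, $\partial_yf$ is positive on $(0,1]$, at least $1-e^{\mu-2}$ on $[1,3]$, and at least $1/6$ on $[3,\infty)$. Also $y\le f\le10y$, and $y^2-\eta^2\le P_\eta(y)\le10y^2$ for $y\ge\eta$. Thus $I(\eta,\mu)>0$ for $\eta\ge3$. For $\eta<3$,
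\[
I(\eta,\mu)\ge\int_3^\infty\frac{dy}{600\sqrt{10}\,y^3}-(e^{\mu-2}-1)\int_{\max\{1,\eta\}}^3\frac{dy}{\sqrt{y-\eta}} .
\]
The last integral is less than $4$. So for $\mu$ slightly larger than $2$, the right side is positive for all $\eta<3$. Hence $\mu_c>2$.

Now let $\mu\ge3+\ln2$ and $\eta=3$. Then $\theta(3)\ge2$, and \eqref{eq:psi} gives $\psi(3)\ge0$ and $\psi(\infty)\ge32-18>0$. Since $\psi$ increases on $[3,5]$ and decreases afterwards, it is positive on $(3,\infty)$. By \eqref{eq:H}, $H>0$ and $H'\ge H^2$ for $\tau>0$, so $\rho$ escapes in finite time. Lemma \ref{lem:I} yields $I(3,\mu)<0$. Hence $\mu_c\le3+\ln2$.

For fixed $\eta$ and bounded $\mu$, the integrand in \eqref{eq:I} is dominated by a multiple of $y^{-2}(y^2-\eta^2)^{-1/2}$. So $I(\eta,\cdot)$ is continuous, and the supremum in \eqref{eq:muc} is attained. This also excludes $\mu_c=3+\ln2$.
\end{proof}

\begin{lemma}[Shooting]\label{lem:shoot}
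Let $\alpha<1/2$ and $q>0$. If $0<\xi_1<\xi_2$ and $S(\xi_2)<|z|\sqrt{V_0}<S(\xi_1)$, then \eqref{eq:sys} has at least three solutions.
\end{lemma}

\begin{proof}
Since $|\gamma|\le\Gamma$, we have $-2\Gamma y^2-2c\le(y^2)'\le2\Gamma y^2$. The first inequality gives $S(\xi)\to\infty$ as $\xi\to\infty$. The second gives
\begin{equation}\label{eq:Sbound}
S(\xi)\le e^{\Gamma L}\,y(\tau;\xi)
\end{equation}
for every $\tau$ at which the solution is defined. In particular $S(\xi)\to0$ as $\xi\to0$.

At points where $S>0$, the function $S$ is continuous by continuous dependence. If $S(\xi)=0$, then for each $\delta>0$ there is $\tau$ with $y(\tau;\xi)<\delta$. The same inequality holds for nearby initial values, so $S\le e^{\Gamma L}\delta$ near $\xi$ by \eqref{eq:Sbound}. Hence $S$ is continuous on $(0,\infty)$. It therefore takes the positive value $|z|\sqrt{V_0}$ in each of the intervals $(0,\xi_1)$, $(\xi_1,\xi_2)$ and $(\xi_2,\infty)$.
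\end{proof}

\end{document}
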